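# A Short Proof of the Optimality-Gap Bound for Channel-Weighted Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the optimality-gap bound of Yan, Wang, Pan and Chai for federated learning with channel-weighted aggregation (CWA-FL). Each round is an average of single-device gradient steps, one quadratic majorant controls each step, and the resulting inequality telescopes. The learning rate and all constants are preserved, and the worst-round error term improves to its time average. As in the original proof, the mini-batch moment conditions are taken given the aggregation weights. We show that the bound is false without this reading, and prove a variant that does not need it.**

***Index Terms*—Federated learning, channel-weighted aggregation, optimality gap, convergence analysis.**

## I. Introduction

In wireless federated learning (FL), a parameter server (PS) trains a model from gradients that devices send over noisy links. To limit the influence of weak links, Yan *et al.* [1] introduced CWA-FL, which weights each gradient by its effective channel gain. Their main theorem bounds the expected optimality gap of the last iterate. Its proof, the only one we know of, follows [2]. It uses two virtual sequences, three lemmas, an expansion into eleven labelled terms, and an induction with three auxiliary constants.

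Shorter arguments exist for ordinary stochastic gradient descent. The authors of [3, 4] solved the error recursion by weighted telescoping, and [5] combined the learning rate used here with a three-point inequality. A constant-step bound in terms of the local loss gaps at the global optimum was given in [6, Cor. 3.3]. These results require unbiased estimates of the global gradient, which channel weighting does not provide. Biased participation was studied in [7, 8], with different hypotheses and bounds.

In this paper, we reduce the theorem of [1] to a single device by one use of Jensen's inequality. We then evaluate one quadratic at two points and sum over the rounds. This removes the virtual sequences, the lemma on aggregated variance and the auxiliary constants of [1]. It also avoids bounding gradient norms by loss gaps, a step used in [1, 4, 6]. The two tools are known: Lemma 1 is the classical three-point inequality, proved as in Mairal [9, Lemma 2.1], and the telescoping weights are a variant of those of Stich [4, App. A.2]. Our contribution is the reduction, which yields the exact bound of [1] from these tools alone. Every step is proved below.

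## II. System Model

There are $K$ devices, each linked to the PS by its own orthogonal channel. Device $k$ has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$, the average of a sample loss over its dataset. The training objective is

$$F(\boldsymbol{w})=\frac1K\sum_{k=1}^K F_k(\boldsymbol{w}). \tag{1}$$

## III. The CWA-FL Scheme and Its Convergence Analysis

### A. The CWA-FL scheme

Starting from a fixed $\tilde{\boldsymbol{w}}^0$, round $t=0,1,\dots$ of the scheme in [1] runs as follows.

(a) Every device receives the current model $\tilde{\boldsymbol{w}}^t$ without error.

(b) Device $k$ draws a mini-batch and computes a stochastic gradient $\boldsymbol{g}_k^t$ of $F_k$ at $\tilde{\boldsymbol{w}}^t$.

(c) With power scaling $p_k^t>0$ and channel gain $h_k^t>0$, the PS observes

$$\boldsymbol{y}_k^t=c_k^t\boldsymbol{g}_k^t+\boldsymbol{n}^t,\qquad c_k^t=h_k^tp_k^t. \tag{2}$$

The noise $\boldsymbol{n}^t\sim\mathcal{N}(0,\sigma^2\mathbf{I}_d)$ is independent of earlier rounds and of the current coefficients and batches.

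(d) The PS forms $\frac{1}{C^t}\sum_k\boldsymbol{y}_k^t$, where $C^t=\sum_kc_k^t$.

(e) The PS subtracts $\eta^t$ times this vector from the model. The weights $a_k^t=c_k^t/C^t$ sum to one, so

$$\tilde{\boldsymbol{w}}^{t+1}=\sum_{k=1}^Ka_k^t\left(\tilde{\boldsymbol{w}}^t-\eta^t\boldsymbol{g}_k^t\right)-\frac{\eta^tK}{C^t}\boldsymbol{n}^t. \tag{3}$$

### B. Convergence analysis

*1) Notations:* The Euclidean norm is written $\|\cdot\|$. Let $\boldsymbol{w}^*$ and $\boldsymbol{w}_k^*$ minimize $F$ and $F_k$, and let $F^*=F(\boldsymbol{w}^*)$. For a constant $\kappa>0$, the quantities defined in [1] are

$$\tau=\frac{Ld}{2}\max_k\|\boldsymbol{w}^*-\boldsymbol{w}_k^*\|_\infty^2,\qquad X^t=d\left(\frac{K\sigma}{C^t}\right)^2+\sum_{k=1}^Ka_k^t\delta_k^2+2\kappa\tau, \tag{4}$$

with $L$ and $\delta_k$ as below. We write $\mathbb{E}_t$ for expectation given the earlier rounds and $c_1^t,\dots,c_K^t$.

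*2) Assumptions:* We use the three assumptions of [1], with $0<\mu\leqslant L$.

**Assumption 1** (smoothness). *For all $k$, $\boldsymbol{u}$ and $\boldsymbol{w}$,*

$$F_k(\boldsymbol{u})\leqslant F_k(\boldsymbol{w})+\langle\nabla F_k(\boldsymbol{w}),\boldsymbol{u}-\boldsymbol{w}\rangle+\frac L2\|\boldsymbol{u}-\boldsymbol{w}\|^2. \tag{5}$$

**Assumption 2** (strong convexity). *For all $k$, $\boldsymbol{u}$ and $\boldsymbol{w}$,*

$$F_k(\boldsymbol{u})\geqslant F_k(\boldsymbol{w})+\langle\nabla F_k(\boldsymbol{w}),\boldsymbol{u}-\boldsymbol{w}\rangle+\frac\mu2\|\boldsymbol{u}-\boldsymbol{w}\|^2. \tag{6}$$

**Assumption 3** (mini-batch moments). *For all $k$ and $t$,*

$$\mathbb{E}_t[\boldsymbol{g}_k^t]=\nabla F_k(\tilde{\boldsymbol{w}}^t),\qquad\mathbb{E}_t\|\boldsymbol{g}_k^t-\nabla F_k(\tilde{\boldsymbol{w}}^t)\|^2\leqslant\delta_k^2. \tag{7}$$

The conditioning on the coefficients is implicit in [1], which takes the weights outside the expectation in its (17) and discards the cross term in its (18). It is justified whenever the coefficients are set before fresh batches are drawn. It can fail for the scaling $p_k^t=\sqrt{P_k}/\|\boldsymbol{g}_k^t\|$ that [1] prescribes for a power budget $P_k$. Example 2 shows that the bound itself can then fail, and Proposition 1 covers that case.

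*3) Convergence analysis:* One lemma suffices.

**Lemma 1.** *Let $G$ satisfy (5) and (6) in place of $F_k$. If $s\geqslant L$ and $\boldsymbol{z}=\boldsymbol{w}-\nabla G(\boldsymbol{w})/s$, then*

$$s\|\boldsymbol{z}-\boldsymbol{w}^*\|^2\leqslant(s-\mu)\|\boldsymbol{w}-\boldsymbol{w}^*\|^2+2\left(G(\boldsymbol{w}^*)-\min G\right). \tag{8}$$

*Proof.* The quadratic $Q(\boldsymbol{u})=G(\boldsymbol{w})+\langle\nabla G(\boldsymbol{w}),\boldsymbol{u}-\boldsymbol{w}\rangle+\frac s2\|\boldsymbol{u}-\boldsymbol{w}\|^2$ has its vertex at $\boldsymbol{z}$, so $\frac s2\|\boldsymbol{z}-\boldsymbol{w}^*\|^2=Q(\boldsymbol{w}^*)-Q(\boldsymbol{z})$. By (6), $Q(\boldsymbol{w}^*)\leqslant G(\boldsymbol{w}^*)+\frac{s-\mu}{2}\|\boldsymbol{w}-\boldsymbol{w}^*\|^2$. By (5), $Q(\boldsymbol{z})\geqslant G(\boldsymbol{z})\geqslant\min G$. □

**Theorem 1.** *Let Assumptions 1–3 hold, let $T\geqslant1$, and let $\frac1\kappa\leqslant\eta^t=\frac{2}{\mu t+2L}$ for $0\leqslant t<T$. Then*

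$$\mathbb{E}\left[F(\tilde{\boldsymbol{w}}^T)\right]-F^*\leqslant\frac{L}{\mu T+2L}\left(\frac{2\bar\chi}{\mu}+L\|\tilde{\boldsymbol{w}}^0-\boldsymbol{w}^*\|^2\right), \tag{9}$$

*where $\bar\chi=\frac1T\sum_{t=0}^{T-1}\mathbb{E}[X^t]$.*

*Proof.* Given in Appendix A. □

Theorem 1 of [1] is (9) with $\chi=\max_tX^t$ in place of $\bar\chi$. It follows at once, because $\bar\chi\leqslant\chi$. For random coefficients, the same holds with $\chi$ read as $\mathbb{E}[\max_tX^t]$ or as any almost sure bound on the $X^t$.

The same lemma also handles weights that depend on the current batches.

**Proposition 1.** *In Theorem 1, require (7) only conditionally on the earlier rounds, and let the coefficients depend arbitrarily on the current batches. Then (9) holds with $X^t$ replaced by*

$$Y^t=d\left(\frac{K\sigma}{C^t}\right)^2+2\kappa\left(2\tau+\frac1\mu\sum_{k=1}^K\delta_k^2\right). \tag{10}$$

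*Proof.* Given in Appendix B. □

The learning-rate condition forces $\kappa\geqslant L+\mu(T-1)/2$. Hence, for $\tau>0$, the right side of (9) does not tend to zero, and the $\mathcal{O}(1/T)$ rate inferred after the theorem in [1] does not follow. Theorem 1 does give that rate when $\tau=0$ and $\mathbb{E}[X^t]$ is bounded in $t$.

## IV. Analytical Examples

The following examples mark the limits of the theorem and play no part in its proof. Both have $d=1$, $K=2$ and $\sigma=0$.

**Example 1** (the gap need not vanish). Take $F_1(w)=\frac12(w-1)^2$, $F_2(w)=\frac12(w+1)^2$ and $L=\mu=1$, with exact gradients and constant weights $(a,1-a)$. Since $\eta^0=1$, we have $\tilde w^t=2a-1$ for all $t\geqslant1$. The gap stays at $\frac12(2a-1)^2$, which is positive unless $a=\frac12$. Error floors of this kind also appear in [7, 8].

**Example 2** (the conditioning in Assumption 3 cannot be dropped). Both devices hold the data $\{-2,1,1\}$ with sample loss $\frac12(w-v)^2$, and each independently draws one uniform sample $v$ per round. Then $F_k(w)=\frac12w^2+1$, $\tau=0$ and $\delta_k^2=2$. Choose $\mu=1$, $L=2$, $\tilde w^0=0$, $h_k^t=1$ and $p_k^t=1/|g_k^t|$. Every $X^t$ equals $2$, so the right side of (9) is $8/(T+4)$, with either $\bar\chi$ or $\chi$.

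At $w\in(-2,1)$, the aggregated gradient is $w-1$ with probability $\frac49$ and $w+2$ with probability $\frac19$. Otherwise the two transmitted signs cancel and it is $0$. Since $\eta^t\leqslant\frac12$, the iterates stay in $(-2,1)$, and $m_t=\mathbb{E}[\tilde w^t]$ satisfies

$$m_{t+1}-\tfrac25=\left(1-\tfrac59\eta^t\right)\left(m_t-\tfrac25\right).$$

As $\sum_t\eta^t=\infty$, we get $m_T\to\frac25$. The expected gap is at least $\frac12m_T^2\to\frac2{25}$, so (9) fails for large $T$. A similar bias from sample-dependent step sizes was exhibited in [10].

## V. Conclusion

The optimality-gap bound for CWA-FL follows from Jensen's inequality, one quadratic majorant and one telescoping sum. The argument keeps the original constants and replaces the worst round by the average round. It also gives a valid bound when the transmit scaling depends on the mini-batch.

## Appendix A: Proof of Theorem 1

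Put $s_t=1/\eta^t=L+\mu t/2$, so that $L\leqslant s_t\leqslant\kappa$ for $t<T$. Applying (5) at $\boldsymbol{w}_k^*$, where $\nabla F_k$ vanishes, gives

$$F_k(\boldsymbol{w}^*)-\min F_k\leqslant\frac L2\|\boldsymbol{w}^*-\boldsymbol{w}_k^*\|^2\leqslant\tau. \tag{11}$$

For $t<T$, the update (3) yields

$$\begin{aligned}
s_t^2\,\mathbb{E}_t\|\tilde{\boldsymbol{w}}^{t+1}-\boldsymbol{w}^*\|^2
&\overset{(a)}{\leqslant}\sum_ka_k^t\,s_t^2\,\mathbb{E}_t\left\|\tilde{\boldsymbol{w}}^t-\frac{\boldsymbol{g}_k^t}{s_t}-\boldsymbol{w}^*\right\|^2+d\left(\frac{K\sigma}{C^t}\right)^2\\
&\overset{(b)}{\leqslant}\sum_ka_k^t\left(s_t^2\left\|\tilde{\boldsymbol{w}}^t-\frac{\nabla F_k(\tilde{\boldsymbol{w}}^t)}{s_t}-\boldsymbol{w}^*\right\|^2+\delta_k^2\right)+d\left(\frac{K\sigma}{C^t}\right)^2\\
&\overset{(c)}{\leqslant}s_t(s_t-\mu)\|\tilde{\boldsymbol{w}}^t-\boldsymbol{w}^*\|^2+X^t.
\end{aligned}\tag{12}$$

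Here (a) separates the independent zero-mean noise and applies Jensen's inequality, (b) is the bias–variance identity with (7), and (c) is Lemma 1 for $G=F_k$, with (11) and $s_t\leqslant\kappa$.

Let $\Delta^t=\mathbb{E}\|\tilde{\boldsymbol{w}}^t-\boldsymbol{w}^*\|^2$. Since $s_{t+1}(s_{t+1}-\mu)=s_t^2-\mu^2/4\leqslant s_t^2$, (12) shows that $s_t(s_t-\mu)\Delta^t$ grows by at most $\mathbb{E}[X^t]$ in round $t$. Therefore

$$s_T(s_T-\mu)\Delta^T\leqslant L(L-\mu)\Delta^0+T\bar\chi. \tag{13}$$

Dividing by $s_T-\mu=(L-\mu)+\mu T/2$, which is at least each of its two summands, gives $s_T\Delta^T\leqslant L\Delta^0+2\bar\chi/\mu$. Finally, $F$ satisfies (5) and $\nabla F(\boldsymbol{w}^*)=0$, so $\mathbb{E}[F(\tilde{\boldsymbol{w}}^T)]-F^*\leqslant\frac L2\Delta^T$. As $2s_T=\mu T+2L$, this proves (9). □

## Appendix B: Proof of Proposition 1

Fix the earlier rounds and the coefficients and batches of round $t$. Set $\boldsymbol{e}_k=\boldsymbol{g}_k^t-\nabla F_k(\tilde{\boldsymbol{w}}^t)$ and

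$$G_k(\boldsymbol{u})=F_k(\boldsymbol{u})-\min F_k+\langle\boldsymbol{e}_k,\boldsymbol{u}-\boldsymbol{w}_k^*\rangle.$$

This function satisfies (5) and (6), and $\nabla G_k(\tilde{\boldsymbol{w}}^t)=\boldsymbol{g}_k^t$. Young's inequality and (6) at $\boldsymbol{w}_k^*$ give

$$|\langle\boldsymbol{e}_k,\boldsymbol{u}-\boldsymbol{w}_k^*\rangle|\leqslant\frac\mu2\|\boldsymbol{u}-\boldsymbol{w}_k^*\|^2+\frac{\|\boldsymbol{e}_k\|^2}{2\mu}\leqslant F_k(\boldsymbol{u})-\min F_k+\frac{\|\boldsymbol{e}_k\|^2}{2\mu}.$$

Thus $\min G_k\geqslant-\|\boldsymbol{e}_k\|^2/(2\mu)$ and, by (11), $G_k(\boldsymbol{w}^*)\leqslant2\tau+\|\boldsymbol{e}_k\|^2/(2\mu)$.

Step (a) of (12) remains valid with the expectation taken over $\boldsymbol{n}^t$ alone. Applying Lemma 1 to each $G_k$ then gives

$$s_t^2\,\mathbb{E}_{\boldsymbol{n}^t}\|\tilde{\boldsymbol{w}}^{t+1}-\boldsymbol{w}^*\|^2\leqslant s_t(s_t-\mu)\|\tilde{\boldsymbol{w}}^t-\boldsymbol{w}^*\|^2+2\kappa\left(2\tau+\frac1\mu\sum_ka_k^t\|\boldsymbol{e}_k\|^2\right)+d\left(\frac{K\sigma}{C^t}\right)^2.$$

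Using $a_k^t\leqslant1$ and taking full expectations, we obtain $s_t^2\Delta^{t+1}\leqslant s_t(s_t-\mu)\Delta^t+\mathbb{E}[Y^t]$. The rest of Appendix A applies with $Y^t$ in place of $X^t$. □
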